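# Which Gaussian Fluctuations Occur for Sample Covariance Matrices with Dependent Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Friesen, Löwe and Stolz (2013) proved a central limit theorem for traces of Chebyshev polynomials in $W_n=\frac1nY_nY_n^T$ when the entries of $Y_n$ are arbitrarily dependent within small classes that rarely meet a row or column twice. For real entries we determine all sequences of limiting variances that can occur. Apart from the first variance, which is free, they are encoded by the normalized Laguerre–Pólya functions with smallest zero $1$. For aspect ratio different from $1$, we identify the class size needed to prescribe $k$ further zeros freely. It is the least degree of a certain chain of finite groups, and it lies between $k^2/64$ and $4^{\sqrt k}$. For such aspect ratios, and bounded classes that never meet a row or column twice, we also derive a version of Dyson's threefold way.

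## 1. Introduction

Let $Y_n$ be a real $s\times n$ random matrix with centered entries of variance one and uniformly bounded moments, where $s/n\to y\in(0,\infty)$, and put
$$W_n=\frac1nY_nY_n^T .$$
If the entries are independent, the spectrum of $W_n$ follows the Marčenko–Pastur law, and traces of polynomials in $W_n$ have Gaussian fluctuations [9]. Suitably shifted Chebyshev polynomials diagonalize the limiting covariance [3, 12]. In the normalization used below, the polynomial of degree $m\ge2$ has limiting variance $2m$.

Schenker and Schulz-Baldes [16] found that, for Wigner matrices, this picture survives when the entries are divided into small independent classes with arbitrary joint distributions inside each class. Friesen, Löwe and Stolz [8] proved the corresponding theorem for $W_n$. In both papers the variances are model-dependent sums over dihedral pairings. An example in [16] shows that a cyclic symmetry multiplies them by its order, but in general even their positivity is left open there. This suggests the inverse question: *which limits can be produced by choosing the dependence?*

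We give a complete answer. The $m$-th variance is $2mv_m$, where for $m\ge3$
$$v_m=1+\theta_1^m+\theta_2^m+\cdots,\qquad 0\le\theta_i\le1,\qquad \sum_i\theta_i^2<\infty,$$
and every such choice of the $\theta_i$ occurs. So dependence never lowers these variances, and $v_m$ tends to an integer as $m\to\infty$. For instance, no ensemble in this class multiplies all variances by $3/2$.

We then ask how large the classes must be. Classes of size at most $b$ force $1+\theta_1+\theta_2+\cdots\le b$, and for $b=2$ this is the only restriction on the $\theta_i$. For $b\ge5$ and $y\ne1$ there are others. The reason is that a well separated cluster of parameters near $1$ forces a hidden finite symmetry group on the ensemble.

Variance formulas involving traces of a covariance operator are familiar from other models. They appear for variance profiles in Anderson and Zeitouni [1], for block matrices in Diaz, Mingo and Belinschi [4] and Krüger and Nemish [11], and for summable correlations in Erdős and Lee [7]. The last paper obtains the universal mesoscopic variance under a fullness condition, which excludes the symmetries studied here. One extra parameter is also known to arise from non-circular complex entries [15]. Our Lemma 4.1 is a formula of this kind. To our knowledge, the characterization of all limits and the inverse theorem for bounded classes are new.

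Section 2 contains the precise statements. Section 3 introduces the two operators that carry the parameters, and Sections 4 and 5 prove the classification. The hidden group is constructed in Section 6 and related to the mean in Section 7. The group-theoretic estimates are in the appendix.

## 2. Set-up and main results

Fix $y\in(0,\infty)$, let $s=\lfloor yn\rfloor$, and write $[n]=\{1,\dots,n\}$. The entries $a(p,q)$ of $Y=Y_n$ are real and centered with variance one, and each of their moments is bounded uniformly in $n,p,q$. The set of positions $[s]\times[n]$ is partitioned into *classes*, and the families of entries in different classes are mutually independent.

Let $\beta_2(n)$ be the largest size of a class. Let $\beta_0(n)$ be the number of pairs of distinct positions that lie in the same class and in the same row or column. An *ensemble* is a sequence $(Y_n)$ satisfying the hypotheses of [8]:
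$$\beta_2(n)=O(n^\varepsilon),\qquad \beta_0(n)\beta_2(n)^\eta=o(n^2)\qquad\text{for all }\varepsilon,\eta>0. \tag{2.1}$$
It is *transversal* if $\beta_0(n)=0$, and it has *class size at most $b$* if $\beta_2(n)\le b$, in each case for all $n$.

With $T_m(2\cos\varphi)=2\cos m\varphi$, put
$$Z_{n,m}=\operatorname{tr}T_m\Big(\frac{W_n-(1+y)I}{\sqrt y}\Big),\qquad m\ge1 .$$
We regard positions as edges of the complete bipartite graph between rows and columns, and write $c(e,e')=\mathbb E\,a(e)a(e')$. Closed walks start at a row and are written as sequences of edges. The dihedral group $D_{4m}$ of order $4m$ acts on $\mathbb Z/2m\mathbb Z$. We build on the following result.

**Theorem 2.1** ([8, Theorem 2.3, Lemma 4.1 and (6.8)]). *For every ensemble, the joint cumulants of order at least three of the $Z_{n,m}$ tend to zero, and so do the covariances of distinct $Z_{n,m}$. For $m\ge2$,*
$$y^m\operatorname{Var}Z_{n,m}=\frac1{n^{2m}}\sum_{g\in D_{4m}}\sum_{e,e'}\prod_{l=1}^{2m}c(e_l,e'_{g(l)})+o(1). \tag{2.2}$$
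*Here $e,e'$ run over the closed walks of length $2m$ such that $e_1,\dots,e_{2m}$ lie in distinct classes.*

If the limits
$$v_m=\lim_{n\to\infty}\frac{\operatorname{Var}Z_{n,m}}{2m},\qquad m\ge1,$$
exist and are finite, we call $(v_m)$ the *variance sequence* of the ensemble. It determines the joint limit law of all centered polynomial traces. A *parameter sequence* is a sequence $1=\theta_0\ge\theta_1\ge\dots\ge0$.

**Theorem 2.2.**

*(a) A real sequence $(v_m)$ is the variance sequence of an ensemble if and only if $v_1\ge0$ and*
$$v_m=\sum_{i\ge0}\theta_i^m+\gamma\,\delta_{m,2},\qquad m\ge2, \tag{2.3}$$
*for a square-summable parameter sequence $\theta$ and some $\gamma\ge0$. Both $\theta$ and $\gamma$ are unique.*

*(b) The ensemble can be chosen with bounded class size if and only if, in addition, $\gamma=0$ and $\sum_i\theta_i<\infty$.*

*(c) Class size at most $b$ forces $\gamma=0$ and $\sum_{i\ge0}\theta_i\le b$. For $b\in\{1,2\}$ these additional conditions are also sufficient.*

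The ensembles that we construct are transversal, and their entries are signed copies of i.i.d. bounded variables.

**Remark 2.3.** Formula (2.3) is equivalent to
$$\exp\Big(-\sum_{m\ge2}\frac{v_m}{m}z^m\Big)=e^{-\gamma z^2/2}\prod_{i\ge0}(1-\theta_iz)e^{\theta_iz},\qquad |z|<1 .$$
The right hand side is the general Laguerre–Pólya function [13, Ch. VIII] that has smallest zero $1$ and equals $1+O(z^2)$ at the origin.

To go further for a fixed class size we need some groups. Let $\mathcal B_r$ be the group of signed $r\times r$ permutation matrices. A subgroup $G\subset\mathcal B_r$ is said to have *degree* $r$, and $\mathcal C(G)$ denotes its commutant in $M_r(\mathbb R)$. We call $G$ *Latin* if it contains $r$ matrices with pairwise disjoint supports. A *$k$-chain* is a sequence of Latin groups
$$\mathcal B_r=G_0\supset G_1\supset\dots\supset G_k\qquad\text{with}\qquad\dim\mathcal C(G_j)=j+1 .$$
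Let $r(k)$ be the least degree of a $k$-chain.

**Theorem 2.4.** *Let $y\ne1$ and $k\ge1$. All parameter sequences with $\theta_{k+1}=0$ occur for ensembles of class size at most $b$ if and only if $b\ge r(k)$. Moreover,*
$$\max\{k+1,\ k^2/64\}\le r(k)\le4^{\sqrt k},$$
*and $r(k)=k+1$ if and only if $k\le3$.*

Taking $k=b-1$, we see that for $y\neq1$ the conditions of Theorem 2.2(c) are insufficient for every $b\ge5$. We do not decide the cases $b=3,4$, or the order of growth of $r(k)$.

The last result takes the mean into account. Let $Y^0$ have independent entries with the same marginals as $Y$, and define $W^0_n$ and $Z^0_{n,m}$ accordingly.

**Theorem 2.5.** *Let $y\ne1$. Consider the transversal ensembles of class size at most $b$ that have a variance sequence and for which $\mu_m=\lim_n\mathbb E(Z_{n,2m}-Z^0_{n,2m})$ exists for all $m\ge2$. For each of them the limits*
$$d=\lim_{m\to\infty}v_m,\qquad f=1+\lim_{m\to\infty}\mu_m$$
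*exist. The pairs $(d,f)$ that occur are exactly the pairs*
$$\Big(\frac1{|G|}\sum_{g\in G}(\operatorname{tr}g)^2,\ \ \frac1{|G|}\sum_{g\in G}\operatorname{tr}(g^2)\Big),$$
*where $G$ is a Latin group of degree at most $b$. In particular, $-d/2\le f\le d$, the sum $d+f$ is a positive even integer, and $d+f=2$ forces $d\in\{1,2,4\}$.*

The three minimal cases are attained by real, complex and quaternion Wishart matrices, written as real matrices. This is Dyson's trichotomy [6], obtained here without assuming any symmetry or block structure.

## 3. Some facts about the covariance operators

Matrix spaces carry the inner product $\operatorname{tr}A^TB$. For matrices and for operators between matrix spaces, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_{\rm op}$ is the operator norm. Traces of operators are written $\operatorname{Tr}$.

For an $n\times n$ matrix $B$ and an $s\times n$ matrix $M$, define
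$$K(B)=\frac{\mathbb E(YBY^T)}{\sqrt{sn}},\qquad L(M)=\frac{\mathbb E(YM^TY)}{\sqrt{sn}} .$$
Both operators have the matrix elements $(sn)^{-1/2}c((p,q),(p',q'))$. For $K$ the indices are grouped as $(p,p'),(q,q')$, and for $L$ as $(p,q'),(p',q)$. Thus $L$ is self-adjoint and $\|K\|^2=\|L\|^2\le\beta_2(n)$.

Let $\theta_0(n)\ge\theta_1(n)\ge\cdots$ be the eigenvalues of $KK^*\oplus L^2$, continued by zeros. Then
$$\sum_i\theta_i(n)\le2\beta_2(n). \tag{3.1}$$

**Lemma 3.1.** *Every ensemble can be made transversal, without enlarging any class, in such a way that each sum $\sum_i\theta_i(n)^m$ changes by $o(1)$.*

*Proof.* At most $\beta_0$ classes meet a row or column twice. Break them into singletons and fill these with independent random signs. This changes $K$ and $L$ by $O(\beta_2\sqrt{\beta_0}/n)$ in Hilbert–Schmidt norm. The $m$-th power sum therefore changes by $O(\beta_2^{m+1}\sqrt{\beta_0}/n)$, which tends to zero by (2.1). ∎

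For the rest of this section, let $Y$ be transversal with classes of size at most $b$. Then $\mathbb EYY^T=nI$ and $\mathbb EY^TY=sI$. Hence
$$\mathcal E(A,B):=\frac{\mathbb E\|AY-YB\|^2}{sn}=\frac{\|A\|^2-\|K^*A\|^2}{s}+\Big\|\frac B{\sqrt n}-\frac{K^*A}{\sqrt s}\Big\|^2. \tag{3.2}$$
Since $\mathcal E\ge0$, we have $\|K\|_{\rm op}\le1$. Also $KK^*I=I$.

Write $1=\kappa_0\ge\kappa_1\ge\cdots$ for the eigenvalues of $KK^*$. This operator commutes with the transposition $F(A)=A^T$. So it has an orthogonal eigenbasis $A_0=I,A_1,\dots$ with $\|A_i\|^2=s$ and $A_i^T=\epsilon_iA_i$, where $\epsilon_i=\pm1$. For $\kappa_i>0$ there are corresponding orthogonal matrices $B_0=I,B_1,\dots$, in the sense of the inner product, with $\|B_i\|^2=n$, $B_i^T=\epsilon_iB_i$ and
$$\sqrt{\kappa_i}\,B_i=\tfrac1s\mathbb E(Y^TA_iY),\qquad \sqrt{\kappa_i}\,A_i=\tfrac1n\mathbb E(YB_iY^T). \tag{3.3}$$

**Lemma 3.2.**

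*(a) $\|L\|_{\rm op}^2\le\min(s/n,n/s)$. In particular, $\theta_0(n)=1$.*

*(b) If $\kappa_i>0$, then $\mathcal E(A_i,B_i)\le2(1-\kappa_i)$. For all $A$, $B$ and $j$,*
$$\mathcal E(A,B)\ge\frac{1-\kappa_{j+1}}s\operatorname{dist}\big(A,\operatorname{span}(A_0,\dots,A_j)\big)^2 .$$

*(c) If $\kappa_i>0$, the absolute row and column sums of $A_i$ and $B_i$ are at most $b/\kappa_i$. If moreover $i\ge1$, the diagonal of $A_i$ vanishes.*

*Proof.* (a) We have $\sqrt{sn}\,\langle M,LM\rangle=\mathbb E\operatorname{tr}(M^TY)^2=\mathbb E\operatorname{tr}(YM^T)^2$. The modulus is therefore bounded both by $\mathbb E\|M^TY\|^2=n\|M\|^2$ and by $\mathbb E\|YM^T\|^2=s\|M\|^2$.

(b) By (3.2) and (3.3), $\mathcal E(A_i,B_i)=2-2\sqrt{\kappa_i}$. For the lower bound, drop the last term of (3.2) and expand $A$ in the eigenbasis.

(c) Fix $q,q'$. By transversality, at most $s$ pairs $(p,p')$ have $c((p,q),(p',q'))\ne0$. So (3.3) and the Cauchy–Schwarz inequality give $|B_i(q,q')|\le\kappa_i^{-1/2}$. For fixed $p$, at most $nb$ triples $(q,p',q')$ have nonzero covariance. The second formula in (3.3) then gives $\sum_{p'}|A_i(p,p')|\le b/\kappa_i$. The other sums are bounded in the same way. Finally, $\sqrt{\kappa_i}A_i(p,p)=\frac1n\operatorname{tr}B_i=0$ for $i\ge1$. ∎

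## 4. The variances: Necessary conditions

**Lemma 4.1.** *For every ensemble and every $m\ge2$,*
$$\operatorname{Var}Z_{n,m}=2m\sum_i\theta_i(n)^m+o(1).$$

*Proof.* Suppose that two of the edges $e_1,\dots,e_{2m}$ lie in one class. One of the $2m$ vertex indices then has at most $\beta_2$ possible values, given the others. So there are $O(\beta_2n^{2m-1})$ such walks, and each has at most $\beta_2^{2m}$ partners $e'$ with nonzero weight. We may therefore drop the restriction on $e$ in (2.2).

The vertices of a walk alternate between rows and columns. Exactly $2m$ elements of $D_{4m}$ align rows with rows, and for each of them the inner sum is $(sn)^m\operatorname{Tr}(KK^*)^m$. The other $2m$ elements align rows with columns and give $(sn)^m\operatorname{Tr}L^{2m}$. It remains to use $s/n=y+O(1/n)$, together with (2.1) and (3.1). ∎

*Proof of necessity in Theorem 2.2.* Clearly $v_1\ge0$. For $m\ge2$, Lemmas 3.1 and 4.1 let us assume that the ensemble is transversal, so that $\theta_0(n)=1$.

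Pass to a subsequence along which $\theta_i(n)\to\theta_i$ for every $i$. Since $\sum_i\theta_i(n)^2\to v_2$, we have $\theta_i(n)\le C(i+1)^{-1/2}$. Dominated convergence gives (2.3) for $m\ge3$, and Fatou's lemma gives $\gamma\ge0$.

The numbers $v_3,v_4,\dots$ are the moments of the finite measure $\sum_i\theta_i^3\delta_{\theta_i}$ on $[0,1]$. This proves uniqueness. It also shows that
$$\theta_i(n)\to\theta_i\quad\text{along the full sequence.} \tag{4.1}$$

Now let the class size be at most $b$. By (3.1), $\theta_i(n)\le2b/(i+1)$. So dominated convergence also applies for $m=2$, and $\gamma=0$.

To bound $\sum\theta_i$, view $(sn)^{-1/2}c$ as a tensor in $p,q,p',q'$. Its squared norm is at most $b$. Fix finitely many indices with $\theta_i>0$. To each of them belongs a unit tensor whose inner product with $(sn)^{-1/2}c$ is $\pm\sqrt{\theta_i(n)}$. This tensor is
$$(sn)^{-1/2}A(p,p')B(q,q')\qquad\text{or}\qquad M(p,q')M(p',q),$$
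where $(A,B)$ is one of the pairs in (3.3) and $M$ belongs to an orthonormal eigenbasis of $L$. Tensors of the same kind are orthogonal. Tensors of different kinds have inner product $(sn)^{-1/2}\langle AMB,M\rangle$, which is $O(1/n)$ by Lemma 3.2(c). In the limit, Bessel's inequality gives $\sum\theta_i\le b$. ∎

## 5. The variances: Construction of ensembles

Fix $\ell_1,\dots,\ell_r\in\mathcal B_r$ with disjoint supports, and put $s'=\lfloor s/r\rfloor$ and $n'=\lfloor n/r\rfloor$. A *strip* consists of a width $w\ge0$, a group $G\subset\mathcal B_r$ containing all $\ell_i$, and a sequence $h_1,h_2,\ldots\in\mathcal B_r$. Its *projection* is the orthogonal projection of $M_s(\mathbb R)$ onto
$$\big\{\operatorname{diag}(h_1Xh_1^T,\dots,h_{s'}Xh_{s'}^T,0):X\in\mathcal C(G)\big\}.$$

**Lemma 5.1.** *Let $v_1\ge0$, and take finitely many strips with projections $\Pi_j$ and widths $w_j$ of sum one. Then there is a transversal ensemble of class size at most $r$, with entries bounded by $\sqrt{1+2v_1}$, such that*
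$$\operatorname{Var}Z_{n,1}\to2v_1,\qquad\|L\|_{\rm op}\to0,\qquad\Big\|KK^*-\sum_jw_j\Pi_j\Big\|_{\rm op}\to0 .$$

*Proof.* Let $\xi$ be symmetric with variance one and values in $\{0,\pm\sqrt{1+2v_1/r}\}$. Then $\operatorname{Var}(\xi^2)=2v_1/r$. Fill the $r\times r$ block $(u,v)\in[s']\times[n']$ of $Y$ with
$$g_{uv}\sum_{i=1}^r\xi_{uvi}\,\ell_i ,$$
where the $\xi_{uvi}$ are independent copies of $\xi$ and the deterministic $g_{uv}\in\mathcal B_r$ are chosen below. The remaining $O(n)$ entries are further independent copies of $\xi$.

This ensemble is transversal, and $\operatorname{Var}Z_{n,1}\to r\operatorname{Var}(\xi^2)=2v_1$. Each row of the matrix of $L$ has at most $r^2$ nonzero elements, so $\|L\|_{\rm op}=O(1/n)$. Up to an error of norm $O(n^{-1/2})$, the operator $K$ acts only between block diagonal matrices, and its $(u,v)$ component is
$$X\mapsto(sn)^{-1/2}\sum_i(g_{uv}\ell_i)X(g_{uv}\ell_i)^T.$$

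Assign $w_jn'+O(1)$ of the indices $v$ to the $j$-th strip. For $v$ in a strip with data $G,(h_u)$, take $g_{uv}$ uniformly at random in $h_uG$, independently for all $u,v$. Let $\Pi_G$ be the orthogonal projection onto $\mathcal C(G)$. The average $\bar K$ of the block part of $K$ has the components
$$X\mapsto r(sn)^{-1/2}\,h_u(\Pi_GX)h_u^T.$$
Consequently $\bar K\bar K^*=\sum_jw_j\Pi_j+O(1/n)$ in operator norm.

The difference $R$ between the block part of $K$ and $\bar K$ has independent centered components of norm $O(1/n)$. In
$$\operatorname{Tr}(RR^*)^2=\sum_{u,u',v,v'}\operatorname{Tr}R_{uv}R_{u'v}^*R_{u'v'}R_{uv'}^*$$
only the terms with $u=u'$ or $v=v'$ can have nonzero mean. The mean is therefore $O(1/n)$. Fix a choice of the $g_{uv}$ with $\|R\|_{\rm op}=O(n^{-1/4})$. ∎

**Lemma 5.2.** *Suppose that there is a $k$-chain of degree $r$. Let $\theta$ be a finitely supported parameter sequence such that*
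$$\sum_{i>k}\theta_i\le\theta_{j_0}-\theta_{j_0+1}\qquad\text{for some }j_0<k. \tag{5.1}$$
*Then $\theta$ occurs, together with any $v_1\ge0$, for an ensemble as in Lemma 5.1.*

*Proof.* Take the $\ell_i$ in $G_k$. Choose mutually orthogonal $X_0,\dots,X_k$ such that $X_0,\dots,X_j$ span $\mathcal C(G_j)$ for each $j$.

Start with strips $j=0,\dots,k$ that have group $G_j$ and $h_u=I$. Give them the widths $w_j=\theta_j-\theta_{j+1}$ for $j<k$ and $w_k=\theta_k$. The block diagonal matrix with constant block $X_i$ is an eigenvector of $\sum w_j\Pi_j$, with eigenvalue $\sum_{j\ge i}w_j=\theta_i$. All other eigenvalues vanish.

For each $i>k$ with $\theta_i>0$, cut a new strip of width $\theta_i$ out of strip $j_0$. There is room by (5.1). Give it the group $G_{j_0+1}$ and elements $h^{(i)}_u\in G_{j_0}$, chosen so that the tuple $(h^{(i)}_u)_i$ runs periodically in $u$ through all its possible values.

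The projection of this strip is $\Pi_{j_0}$ plus the projection onto the single matrix with blocks $h^{(i)}_uX_{j_0+1}(h^{(i)}_u)^T$. The average of $hX_{j_0+1}h^T$ over $h\in G_{j_0}$ is zero. After normalization, these new matrices are therefore asymptotically orthogonal to each other and to all matrices with constant blocks. In the limit, each contributes one further eigenvalue $\theta_i$.

Lemma 5.1 now gives $\theta_i(n)\to\theta_i$ for every $i$. The claim follows from (3.1), dominated convergence and Lemma 4.1. ∎

*Proof of sufficiency in Theorem 2.2.* We use a diagonal argument. Suppose that variance sequences $v^{(N)}$ converge pointwise to $v$, and that they belong to transversal ensembles with class sizes at most $b_N$ and a common bound on the entries. At size $n$, use the ensemble with index $N(n)$, where $N(n)\to\infty$ sufficiently slowly. The result satisfies (2.1), has variance sequence $v$, and has class size at most $\sup b_N$.

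By Proposition A.1, $k$-chains exist for every $k$. So Lemma 5.2 realizes every finitely supported parameter sequence. For (a), let $v^{(N)}$ belong to the parameters $\theta_0,\dots,\theta_N$ together with $N$ copies of $\sqrt{\gamma/N}$.

For (b), choose $j_0$ with $\theta_{j_0}>\theta_{j_0+1}$, and then choose $k>j_0$ so that (5.1) holds. All sufficiently long truncations of $\theta$ are realized with class size at most $r(k)$.

For $b=2$, use the $1$-chain $\mathcal B_2\supset S_2$. For this chain, (5.1) is exactly the condition $\sum_{i\ge0}\theta_i\le2$. For $b=1$, use independent entries. ∎

## 6. Parameters close to one and finite groups

The fixed points of a unital, trace-preserving, completely positive map form an algebra (see [10]). We need an approximate version of this fact. Transversality gives more: the approximate fixed points are also stable under entrywise operations, and this forces the algebra to be the commutant of a group. In Step 4 we describe invariants by graph sums, an idea familiar from [14, 17].

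**Proposition 6.1.** *Fix $b$, $k$ and a set $J\subset\{0,\dots,k\}$ containing $k$. Consider a sequence of transversal matrices with classes of size at most $b$, along which $\epsilon_0,\dots,\epsilon_k$ are constant and*
$$\kappa_{j+1}<1,\qquad\frac{1-\kappa_j}{1-\kappa_{j+1}}\to0\qquad(j\in J).$$
*Then there are $r\le b$ and linearly independent $X_0=I,X_1,\dots,X_k\in M_r(\mathbb R)$ with $X_i^T=\epsilon_iX_i$ such that the groups*
$$G_j=\{g\in\mathcal B_r:\ gX_i=X_ig\text{ for all }i\le j\}$$
*are Latin, and $\mathcal C(G_j)=\operatorname{span}(X_0,\dots,X_j)$ for $j\in J$.*

*Proof.* We pass to subsequences without further mention. Write $|A|$ for the entrywise modulus of $A$. Since $\kappa_k\to1$, Lemma 3.2(c) bounds the row sums, column sums and operator norms of $|A_i|$ and $|B_i|$ by $2b$ for $i\le k$.

A *word* $\omega$ consists of letters $i_1,\dots,i_h\in\{0,\dots,k\}$, where $h\ge0$, and a partition of $\{0,\dots,h\}$. For a tuple $\mathbf A=(A_0,\dots,A_k)$ of square matrices, define
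$$\omega(\mathbf A)(u,v)=\sum\prod_{l=1}^hA_{i_l}(x_{l-1},x_l).$$
The sum is over the sequences $u=x_0,\dots,x_h=v$ that are constant on the blocks of the partition. This operation respects direct sums.

*Step 1: words have small energy.* Let $\alpha=\{(p_x,q_x)\}_x$ be a class, with row set $P$, column set $Q$ and entries $\xi_x$. Let $Y_\alpha$ be the part of $Y$ supported on $\alpha$, and put $\mathcal E_\alpha(A,B)=\mathbb E\|AY_\alpha-Y_\alpha B\|^2$. Independence gives $sn\,\mathcal E=\sum_\alpha\mathcal E_\alpha$. Transversality gives
$$\mathcal E_\alpha(A,B)=\|A_{P^cP}\|^2+\|B_{QQ^c}\|^2+\sum_{x,x'}\mathbb E\big(A(p_x,p_{x'})\xi_{x'}-\xi_xB(q_x,q_{x'})\big)^2. \tag{6.1}$$
Note that $\sqrt{\mathcal E_\alpha}$ is a seminorm and is bounded by $\|A\|+\|B\|$.

Fix a word $\omega$ and put $\delta^2=\sum_l\mathcal E_\alpha(A_{i_l},B_{i_l})$. Obtain $A_i^\circ$ from $A_i$ by setting the blocks $P\times P^c$ and $P^c\times P$ to zero, and define $B_i^\circ$ likewise with $Q$. As $A_i^T=\pm A_i$, we have $\|A_{i_l}-A_{i_l}^\circ\|\le\sqrt2\,\delta$. Entrywise,
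$$|\omega(\mathbf A)-\omega(\mathbf A^\circ)|\le\sum_l|A_{i_1}|\cdots|A_{i_l}-A_{i_l}^\circ|\cdots|A_{i_h}| .$$
The same holds for $\mathbf B$, and so
$$\|\omega(\mathbf A)-\omega(\mathbf A^\circ)\|+\|\omega(\mathbf B)-\omega(\mathbf B^\circ)\|\le C\delta, \tag{6.2}$$
where $C$ depends only on $\omega$ and $b$.

For the pair $(\omega(\mathbf A^\circ),\omega(\mathbf B^\circ))$, only the last sum in (6.1) remains. It is built from at most $b^{h+1}$ expressions of the form
$$\prod_lA_{i_l}(p_{x_{l-1}},p_{x_l})\ \xi_{x_h}-\xi_{x_0}\prod_lB_{i_l}(q_{x_{l-1}},q_{x_l}).$$
Move $\xi$ from right to left, one factor at a time. By (6.1), each move costs at most $C\delta$ in $L^2$. Together with (6.2), this gives $\mathcal E_\alpha(\omega(\mathbf A),\omega(\mathbf B))\le C\delta^2$. Summing over $\alpha$ and using Lemma 3.2(b), we obtain
$$\mathcal E(\omega(\mathbf A),\omega(\mathbf B))\le C(1-\kappa_j)\qquad\text{if all letters of $\omega$ are at most }j.$$

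*Step 2: approximate closure.* We may assume that the bounded quantities $\langle\omega(\mathbf A),A_i\rangle/s$ converge to limits $\lambda_i(\omega)$, for all words $\omega$ and all $i\le k$. Put
$$\Delta_\omega=\omega(\mathbf A)-\sum_{i\le k}\lambda_i(\omega)A_i .$$
By Step 1, the lower bound in Lemma 3.2(b) and the hypothesis, $\|\Delta_\omega\|^2/s\to0$. For the same reason,
$$\lambda_i(\omega)=0\quad\text{for }i>j,\quad\text{if $j\in J$ and all letters of $\omega$ are at most }j. \tag{6.3}$$

*Step 3: a typical class.* Let $\alpha(p,q)$ be the class of $(p,q)$, and put
$$\eta(p,q)=\sum_{i\le k}\mathcal E_{\alpha(p,q)}(A_i,B_i),\qquad N=\Big(\sum_{i\le k}|B_i|\Big)^b .$$
The matrix $N$ has bounded column sums and dominates $I$ entrywise. Consider the following countably many nonnegative functions of $(p,q)$:
$$\sum_{q'}N(q,q')\,\eta(p,q'),\qquad\sum_{(p',q')\in\alpha(p,q)}\ \sum_{p''}\Delta_\omega(p',p'')^2. \tag{6.4}$$
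Their averages over all positions are at most $C\sum_i\mathcal E(A_i,B_i)$ and $b\|\Delta_\omega\|^2/s$, respectively, and these bounds tend to zero. By a diagonal argument we can choose positions $(p_1,q_1)$ at which all the functions (6.4) tend to zero.

Let $P,Q$ be the row and column sets of $\alpha(p_1,q_1)$, enumerated as in Step 1. We may assume that their size is constant and that all $(A_i)_{PP}$ and $(B_i)_{QQ}$ converge. Join $x$ and $x'$ if $A_i(p_x,p_{x'})$ has a nonzero limit for some $i$. After relabeling, the connected component of $1$ is $[r]$, with $r\le b$. Let $X_i$ and $X_i'$ be the limits of $A_i$ and $B_i$ restricted to
$$\hat P=\{p_1,\dots,p_r\}\qquad\text{and}\qquad\hat Q=\{q_1,\dots,q_r\}.$$
From (6.2) and (6.4) we get the exact identities
$$\omega(\mathbf X)=\sum_i\lambda_i(\omega)X_i. \tag{6.5}$$

Apply this to the word with letters $i,i'$ and the constraint $x_0=x_2$, which produces the diagonal part of $A_iA_{i'}$. The matrices $A_1,\dots,A_k$ have zero diagonal, so $\lambda_1=\dots=\lambda_k=0$, while $\lambda_0=\epsilon_i\delta_{ii'}$. Hence $\langle X_i,X_{i'}\rangle=r\delta_{ii'}$, and the $X_i$ are linearly independent.

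*Step 4: the commutant.* Let $j\in J$ and $Z\in\mathcal C(G_j)$. The group $G_j$ is the stabilizer of $\mathbf X_j=(X_0,\dots,X_j)$ under conjugation. By interpolation on a finite set, there is a polynomial map $\Phi:M_r(\mathbb R)^{j+1}\to M_r(\mathbb R)$ with $\Phi(g\mathbf X_jg^T)=gZg^T$ for all $g\in\mathcal B_r$. Thus
$$Z=\frac1{|\mathcal B_r|}\sum_{g\in\mathcal B_r}g^T\Phi(g\mathbf X_jg^T)g .$$

Consider one term of $\Phi$, that is, a monomial times a matrix unit $E_{uv}$. Represent the monomial by a multigraph on $[r]$ with labeled edges. The average over signs vanishes unless adding the edge $uv$ makes all degrees even. The average over permutations is a multiple of the sum over all injective labelings of the vertices. By Möbius inversion, this is a linear combination of unrestricted sums for quotient graphs, and these graphs satisfy the same parity condition.

An unrestricted sum factorizes over connected components. By parity, $u$ and $v$ lie in one component, and this component has an Euler trail from $u$ to $v$. Since $X_i^T=\pm X_i$, it contributes $\pm\omega(\mathbf X)$ for a word with letters at most $j$. The other components contribute scalars. By (6.3) and (6.5), $Z\in\operatorname{span}(X_0,\dots,X_j)$. The opposite inclusion is clear.

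*Step 5: the Latin property.* All entries of $Y$ have $L^2$ norm one, so (6.1) gives
$$|A_i(p_x,p_{x'})|-|B_i(q_x,q_{x'})|\to0 .$$
The $B_i$ therefore define the same limit graph as the $A_i$. It follows that the entries of $B_i$ between $\hat Q$ and its complement tend to zero uniformly. It also follows that $N(q_1,q_x)$ stays away from zero for $x\in[r]$. By (6.4), $\eta(p_1,q_x)\to0$.

Let $\alpha_x=\alpha(p_1,q_x)$. Suppose that $(p',q')\in\alpha_x\cap(\hat P\times\hat Q)$, and that $A_i(p',p'')$ has a nonzero limit for some $p''\in\hat P$. By (6.1), the class $\alpha_x$ eventually contains a position $(p'',q'')$, and
$$A_i(p',p'')\,a(p'',q'')-a(p',q')\,B_i(q',q'')\to0\quad\text{in }L^2 .$$
Hence $B_i(q',q'')$ stays away from zero, which forces $q''\in\hat Q$. Moreover, $a(p'',q'')=\pm a(p',q')+o(1)$ in $L^2$.

By connectivity and transversality, the $\hat P\times\hat Q$ block of $Y_{\alpha_x}$ is thus $a(p_1,q_x)\ell_x+o(1)$ for some $\ell_x\in\mathcal B_r$. Now (6.1) gives $X_i\ell_x=\ell_xX_i'$ for all $i\le k$. The classes $\alpha_1,\dots,\alpha_r$ are distinct, so the $\ell_x$ have disjoint supports. The matrices $\ell_x\ell_1^T$ then lie in $G_k$ and have disjoint supports. ∎

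*Proof of Theorem 2.4.* The statements about the size of $r(k)$ are Proposition A.1. If $b\ge r(k)$, Lemma 5.2 provides the ensembles.

Conversely, suppose that for every integer $\nu\ge2$ the parameters
$$\theta_j=1-\nu^{\,j-k-1}\qquad(1\le j\le k+1)$$
occur with class size at most $b$. Make these ensembles transversal by Lemma 3.1. For large $\nu$ we have $\theta_k>\min(y,1/y)$. Then (4.1) and Lemma 3.2(a) show that $\kappa_j\to\theta_j$ for $j\le k+1$, as $n\to\infty$.

For each such $\nu$, choose $n$ so large that $\kappa_1<1$ and $(1-\kappa_j)/(1-\kappa_{j+1})\le2/\nu$ for all $j\le k$. Along a subsequence of $\nu$ the signs $\epsilon_j$ are constant. Proposition 6.1 with $J=\{0,\dots,k\}$ now yields a $k$-chain of degree at most $b$. ∎

## 7. The mean and the threefold way

The signs $\epsilon_i$ do not enter the variances. They can be read off from the mean.

**Lemma 7.1.** *For a transversal ensemble of bounded class size and $m\ge1$,*
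$$\mathbb E(Z_{n,2m}-Z^0_{n,2m})=\operatorname{Tr}\big(F(KK^*)^m\big)-1+o(1).$$

*Proof.* Expand $\mathbb E\operatorname{tr}W_n^k-\mathbb E\operatorname{tr}(W_n^0)^k$ as $n^{-k}$ times a sum over closed walks of length $2k$. Call a walk *mixed* if it uses two different edges of one class. Only mixed walks contribute, and only those in which every class that occurs is used at least twice.

We count walks by revealing their classes one at a time. Once a class is known, the edges of the walk in that class are known up to $O(1)$ choices. The first class costs a factor $O(n^2)$. A later class costs $O(n)$ if one of its edges has a known endpoint. It costs only $O(1)$ if one of its edges has two known endpoints, and we then call it *free*.

We claim that there are $O(n^t)$ mixed walks with $t$ classes. In the graph of such a walk, take two different edges $e,e'$ of one class, at the least distance $h$ among all such pairs. Transversality gives $h\ge1$. By minimality, $e$ and the $h$ edges of a shortest path to $e'$ lie in distinct classes. If we reveal these classes first and in this order, the last of them is free. This proves the claim.

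So only mixed walks with $t=k$ matter. Each of their classes is used exactly twice, and their weight for $Y^0$ is zero. By transversality, two cyclically consecutive edges of one class coincide. Deleting such pairs repeatedly leaves a mixed walk of the same weight, which we call the *core*. It has length $2l\ge4$ and no two consecutive edges in one class.

The deleted pairs form a non-crossing half pair partition, and we use the count in [8, Lemma 6.2 and Proposition A.1]. It says that a given core has $(g_{k,l}+o(1))n^{k-l}$ extensions to length $2k$, where $g_{k,l}$ is the coefficient of $y^{l/2}T_l((x-1-y)/\sqrt y)$ in the expansion of $x^k$. There are $O(n^l)$ cores of length $2l$. Inverting the triangular system, we find
$$y^{l/2}\,\mathbb E(Z_{n,l}-Z^0_{n,l})=n^{-l}\sum_{\text{cores of length }2l}\mathbb E\prod_ia(e_i)+o(1).$$

Suppose that the classes of a core do not pair $e_i$ with $e_{i+l}$ for all $i$. Take a pair with the least number $h$ of edges between its two members. Then $1\le h\le l-2$, and these $h$ edges lie in distinct classes. Reveal the pair and then these classes, the last of which is free. At least one class remains. The class revealed last of all is also free, because its edges are not consecutive. So there are only $O(n^{l-1})$ such cores.

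Finally, let $l=2m$. Summing over all closed walks of length $2l$ gives
$$\sum_e\prod_{i=1}^lc(e_i,e_{i+l})=(sn)^m\operatorname{Tr}\big(F(KK^*)^m\big).$$
In this sum, mixed walks with fewer than $l$ classes contribute $O(n^{l-1})$. An unmixed walk of nonzero weight runs twice through a closed walk of length $l$, so the unmixed walks contribute $(sn)^m+O(n^{l-1})$. The remaining walks are exactly the cores that pair $e_i$ with $e_{i+l}$. ∎

*Proof of Theorem 2.5.* By Theorem 2.2, $d$ exists and is the number of parameters equal to $1$. Since $y\ne1$, Lemma 3.2(a) and (4.1) give $\kappa_{d-1}\to1$ and $\limsup\kappa_d\le\theta_d<1$. Pass to a subsequence on which $\epsilon_0,\dots,\epsilon_{d-1}$ are constant. By Lemma 7.1 and the bound $\sum\kappa_i\le b$,
$$\Big|1+\mu_m-\sum_{i<d}\epsilon_i\Big|\le b\,\theta_d^{m-1}.$$
Hence $f=\sum_{i<d}\epsilon_i$.

Apply Proposition 6.1 with $k=d-1$ and $J=\{k\}$. It gives a Latin group $G$ of degree at most $b$ with $d=\operatorname{Tr}\Pi_G$ and $f=\operatorname{Tr}(F\Pi_G)$. Since $\Pi_G$ is the average of the maps $X\mapsto gXg^T$, these traces are the two character sums in the theorem.

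Conversely, given such a group, apply Lemma 5.1 with a single strip and $h_u=I$. Then $KK^*$ has bounded trace, and its distance from the projection of the strip tends to zero in operator norm. Lemmas 4.1 and 7.1 give $v_m=\operatorname{Tr}\Pi_G$ and $1+\mu_m=\operatorname{Tr}(F\Pi_G)$ for all $m\ge2$.

The real $*$-algebra $\mathcal C(G)$ is a direct sum of algebras $M_a(\mathbb R)$, $M_a(\mathbb C)$ and $M_a(\mathbb H)$. Their contributions to $(d,f)$ are $(a^2,a)$, $(2a^2,0)$ and $(4a^2,-2a)$, respectively. The last assertions follow. ∎

## Appendix A. Chains of Latin groups

**Proposition A.1.** *For $k\ge1$ we have $\max\{k+1,k^2/64\}\le r(k)\le4^{\sqrt k}$. Moreover, $r(k)=k+1$ if and only if $k\le3$.*

The upper bound uses linear versions of generalized wreath products [2]. The lower bound is an uncertainty argument in the spirit of [5].

*Proof of the upper bound.* Let $h=\lfloor\sqrt k\rfloor$ and $\Omega=\{1,\dots,h\}\cup\{1',\dots,h'\}$. Let $\mathcal L$ be a family of subsets of $\Omega$ that contains $\emptyset$ and $\Omega$ and is closed under unions and intersections. Let $G(\mathcal L)$ be the group of affine bijections of $\mathbb F_2^\Omega$ whose linear parts preserve $\mathbb F_2^S$ for every $S\in\mathcal L$. It is a permutation group of degree $4^h$. It is Latin because it contains the translations.

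For $z\in\mathbb F_2^\Omega$, the least $S\in\mathcal L$ containing the support of $z$ is invariant under these linear parts. Suppose that $j\in S$ and $z_j=0$. Then there is an $i$ with $z_i=1$ such that every member of $\mathcal L$ containing $i$ also contains $j$. The map that adds coordinate $i$ to coordinate $j$ lies in the group. Repeating this, we move $z$ to the indicator of $S$. So the orbits on pairs correspond to the members of $\mathcal L$, and $\dim\mathcal C(G(\mathcal L))=|\mathcal L|$.

Put $S_{ac}=\{1,\dots,a\}\cup\{1',\dots,c'\}$ for $0\le a,c\le h$. Starting from $\{\emptyset,\Omega\}$, add these sets one at a time. First add those with $c=0$ or $a=h$, which are totally ordered. Then add the others by increasing $c$ and, for fixed $c$, by decreasing $a$. In this second phase the family is always stable under increasing $a$ and decreasing $c$, so it is closed under unions and intersections.

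This gives nested groups whose commutants have dimensions $2,\dots,(h+1)^2$. With $\mathcal B_{4^h}$ placed on top, the first $k+1$ groups form a $k$-chain. ∎

*Proof of the remaining assertions.* Take a $k$-chain of degree $r$. Let $X_j$ span the orthogonal complement of $\mathcal C(G_{j-1})$ in $\mathcal C(G_j)$, with $\|X_j\|^2=r$. We bound $X_j$ in two ways.

First, the complexified commutants are commutative. Indeed, suppose that the one with index $j-1$ is spanned by mutually orthogonal projections $E_1,\dots,E_j$, and let $V$ be the next one. In the decomposition $V=\bigoplus E_aVE_c$, the summands with $a\ne c$ come in adjoint pairs. They must vanish, since $\dim V=j+1$.

Thus step $j$ splits one minimal projection into two, and $X_j$ is a traceless combination of the two pieces. If $\rho_j$ is the smaller of their ranks, the trace norm of $X_j$ is at most $2\sqrt{\rho_jr}$.

Second, $\mathcal C(G_j)$ has a basis of $\{0,\pm1\}$-matrices supported on distinct orbits of $G_j$ on pairs. Since $G_j$ is transitive, each basis matrix has a constant number of nonzero entries per row and column, its *valency*. The valencies add up to at most $r$, so $r\ge k+1$.

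Step $j$ either splits one basis matrix into two or adds one outside the previous supports. Let $\tau_j$ be the smaller of the two valencies in the first case, and the new valency in the second. Each row and column of $X_j$ has Euclidean norm one. In the first case, orthogonality to the matrix that was split shows that both pieces contribute equally to the absolute row sum. In either case the absolute row and column sums are at most $2\sqrt{\tau_j}$, and so is $\|X_j\|_{\rm op}$.

Multiplying the two bounds gives $r=\|X_j\|^2\le4\sqrt{\tau_j\rho_jr}$, that is,
$$r\le16\,\tau_j\rho_j. \tag{A.1}$$

Consider the supports, within the first row, of all basis matrices that have appeared up to a given step. Any two of them are nested or disjoint. Among those of size greater than $x$, count the minimal ones. Each step with $\tau_j>x$ raises this count by one, no step lowers it, and it stays below $r/x$. So fewer than $r/x$ steps have $\tau_j>x$. The same argument for projections shows that fewer than $r/x$ steps have $\rho_j>x$.

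With $x=2r/k$, some step therefore has $\tau_j,\rho_j\le x$. Now (A.1) gives $r\ge k^2/64$.

If $r=k+1$, all valencies and all ranks at the last stage equal one. Then $X_k$ has rank two and at most two nonzero entries per row and column. Hence $\|X_k\|_{\rm op}\le\sqrt2$, and $r=\|X_k\|^2\le4$. For $k\le3$, equality $r=k+1$ is attained by
$$\mathcal B_2\supset S_2,\qquad\mathcal B_3\supset S_3\supset\mathbb Z/3\mathbb Z,\qquad\mathcal B_4\supset S_4\supset D_8\supset(\mathbb Z/2\mathbb Z)^2,$$
where the last group of each chain acts regularly. ∎
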